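\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\im}{\mathrm{i}}

\title{Differentially Private Dynamic Average Consensus:\\
An Internal Model Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents that track the average of their time-varying signals for all time, while a finite budget of pure differential privacy protects each entire signal from an adversary that hears every message. The signals belong to a known bounded class, finitely many communication rounds are allowed between samples, and accuracy is the worst mean-square error over signals and times. For a time-invariant class, we prove that the error can be $O(1/n)$, as in static consensus, if and only if the signals are, up to a constant, free responses of one lossless linear system with bounded stored energy. The system may be infinite-dimensional. Necessity holds for all nonlinear, interactive and biased algorithms. Sufficiency comes from a causal unbiased algorithm, which we compare with all unbiased algorithms for every $n$ and with all algorithms as $n\to\infty$. It is optimal within a factor that tends to $\pi/2$ at high privacy. It is exactly optimal, at every privacy level, for the class of all responses of a stable filter to inputs of bounded energy. For an arbitrary bounded class, we identify the error that remains as $n\to\infty$ with a causal approximation distance, and show that a trusted curator cannot reduce it.
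\end{abstract}

\noindent\textit{Keywords:} Dynamic average consensus, Differential privacy, Internal model principle, Multi-agent systems, Factorization norms

\section{Introduction}

Networks that average measurements rarely do so only once. Meters, vehicles and sensors report for as long as they operate, and what must be hidden is the whole record of an agent. Under differential privacy, all these reports share one finite budget, so it is not clear what can be tracked indefinitely. Constant signals can be, because one noisy report describes them forever. This paper determines how far beyond constant signals one can go, and at what cost.

\emph{Literature Review:} Differentially private consensus was introduced in~\cite{HMD}. Nozari, Tallapragada and Cort\'es~\cite{NTC} rule out exact convergence and optimize a family of unbiased linear algorithms. The best one perturbs the initial states once and has variance $\frac{2\delta^2}{n^2}\sum_i\epsilon_i^{-2}$, where $\delta$ is the adjacency bound and $\epsilon_i$ the privacy level of agent $i$. They leave time-varying signals to future work, and suggest that the noise must then follow the rate at which information reaches each agent. Without privacy, internal models~\cite{FW} are used in dynamic consensus to remove steady-state error~\cite{BFL,Kia}. Existing private designs use other notions of privacy~\cite{ML}, or protect differences between signals that decay~\cite{Wang}. The work~\cite{LP} optimizes the noise within certain linear filtering architectures.

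In computer science, counting under continual observation has an error that must grow with the horizon~\cite{DNPR}. The work~\cite{OWW} turns an offline local randomizer into an online one for binary signals with few changes. When all data are available in advance, the factorization norm $\gamma_2$ governs non-interactive local algorithms for linear queries~\cite{ENU}, and related norms govern unbiased centralized ones~\cite{NT}. Half-space randomizers for vectors were developed in~\cite{DJW,Bho}, and~\cite{AFT} proves their optimality among unbiased non-interactive protocols. Our algorithm is a causal realization of the Gaussian version in~\cite{AFT}. Interaction can make local algorithms stronger~\cite{JMNR}, and~\cite{DR} gives interactive lower bounds, up to constants, for specific estimation problems. Our averaging over time shifts adapts the classical treatment of Toeplitz Schur multipliers~\cite{Ben}.

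\emph{Statement of Contributions:} We study pure differential privacy of entire signals from a bounded class $\U$, with the worst-case mean-square error over an infinite horizon as the cost. Our first contribution is a lower bound in terms of the least gain $\gamma(\U)$ of a linear model of the class. It covers all unbiased algorithms for every $n$, and all algorithms as $n\to\infty$. For time-invariant classes, we show that a lossless system attains this gain. Our second contribution is a causal algorithm whose privacy and accuracy do not depend on the horizon. Together they give the internal model principle of Theorem~\ref{thm:main}, which also identifies the limiting error of every bounded class. Our third contribution is the exact optimum when $\U$ consists of all unit-energy responses of a lossless system without spectral lines. Among unbiased algorithms it equals
\[
\frac{\gamma(\U)^2}{n^2}\sum_{i=1}^n\frac{1}{c(\epsilon_i)^2},
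\]
where $c(\epsilon)$ solves a scalar equation (Theorem~\ref{thm:exact}). For closed classes of finite-valued signals, we also show that whenever the long-run average error can be made to vanish as $n$ grows, one-shot perturbation achieves this. Examples show that the information rate does not decide what can be tracked, and they include a complete classification of finite-state generators.

\section{Preliminaries}

A signal is a real sequence indexed by $k\in\Z_{\ge0}$. We write $\|u\|_\infty$ for the supremum norm and
\[
\|u\|_P=\limsup_{T\to\infty}\Big(\frac1T\sum_{k=0}^{T-1}|u(k)|^2\Big)^{1/2}
\]
for the power seminorm. Throughout, $\zeta$ is a standard normal variable with density $\varphi$ and tail $Q(t)=\pr\{\zeta>t\}$, and $t_+=\max\{t,0\}$. For $\epsilon>0$, let $r(\epsilon)=(e^\epsilon-1)/2$, and let $c=c(\epsilon)>0$ be the unique solution of
\begin{equation}\label{eq:c}
c=(e^\epsilon-1)\,\E(\zeta-c)_+=(e^\epsilon-1)\big(\varphi(c)-cQ(c)\big).
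\end{equation}
The ratio $r^2/c^2=(2\E(\zeta-c)_+)^{-2}$ tends to $\pi/2$ as $\epsilon\to0$. It is less than $5$ for $\epsilon\le1$, since then $c<0.4$.

\subsection{Harmonic Analysis}

For a finite complex measure $\mu$ on $\T=\mathbb{R}/2\pi\Z$, let $\hat\mu(k)=\int e^{\im k\omega}d\mu(\omega)$, and let $\|\mu\|$ be its total variation. We use three classical facts~\cite{Katz}.
\begin{itemize}
\item (Herglotz) Every positive semidefinite sequence on $\Z$ equals $\hat\nu$ for a positive measure $\nu$.
\item (Wiener) $\lim_{T\to\infty}\frac1T\sum_{k=0}^{T-1}|\hat\mu(k)|^2=\sum_\omega|\mu(\{\omega\})|^2$.
\item (F.\ and M.\ Riesz) If $\hat\mu(k)=0$ for all $k<0$, then $\mu$ is absolutely continuous, and hence $\hat\mu(k)\to0$ as $k\to\infty$.
\end{itemize}

\subsection{Signal Models}

A \emph{model of gain $g$} for a class $\U$ consists of a real Hilbert space $\Hc$, a signal $w$, and vectors $a_k,z_u\in\Hc$ such that, for all $u\in\U$ and $k\ge0$,
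\begin{equation}\label{eq:model}
u(k)=w(k)+\langle a_k,z_u\rangle,\qquad \|a_k\|\le g,\quad\|z_u\|\le1.
\end{equation}
Let $\gamma(\U)\in[0,\infty]$ be the infimum of such $g$. The model is \emph{lossless} if $w$ is constant and $\langle a_k,z\rangle=\langle a,A^kz\rangle$ for an orthogonal operator $A$. Every signal is then a free response of
\begin{equation}\label{eq:lossless}
z(k+1)=Az(k),\qquad u(k)=w+\langle a,z(k)\rangle,\qquad\|z(0)\|\le1.
\end{equation}
The \emph{spectral measure} $\nu$ of~\eqref{eq:lossless} is defined by $\hat\nu(k)=\langle a,A^ka\rangle$. Banks of harmonic oscillators have this form. So do stable filters driven by two-sided inputs of bounded energy, with $A$ the shift on $\ell_2(\Z)$.

For a finite matrix $D$, we write $\gamma(D)$ for the gain of its family of columns. Requiring $w=0$ gives the factorization norm $\gamma_2(D)$~\cite{LS}. Thus $\gamma$ is a quotient seminorm, and $\gamma\le\gamma_2\le2\gamma+\|D\|_{\max}$, where $\|D\|_{\max}$ is the largest absolute entry. The $T\times T$ triangular matrix of ones has $\gamma_2=\Theta(\log T)$~\cite{Mat}.

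\begin{lemma}[Finite Determination]\label{lem:compact}
The gain $\gamma(\U)$ is the supremum of the gains of the restrictions of $\U$ to finitely many signals and times. It is attained when finite.
\end{lemma}
\begin{proof}
Restriction cannot increase the gain. Suppose the supremum $g$ is finite. A model of gain $g$ is the same as a positive semidefinite kernel $K$ on $\Z_{\ge0}\sqcup\U$ such that $K(u,u)\le1$, $K(k,u)-K(k,v)=u(k)-v(k)$, and $K(k,k)\le g^2+\eta$ for every $\eta\in(0,1]$. These are closed conditions on uniformly bounded entries, each involving finitely many of them. Any finitely many of the conditions can be met, so Tychonoff's theorem gives such a kernel.
\end{proof}

\section{Problem Statement}

Consider $n$ agents on a connected undirected graph. Agent $i$ has a signal $u_i$ from a known, nonempty, uniformly bounded class $\U$, and reads $u_i(k)$ at time $k$. The goal is to track $\bar u(k)=\frac1n\sum_iu_i(k)$. The class is \emph{time-invariant} if it consists of the restrictions to $k\ge0$ of a set $\overline\U$ of two-sided sequences that is closed under both shifts.

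An \emph{algorithm} has finitely many message slots after each sample. In each slot, a designated agent draws a message, with values in a standard Borel space, from a probability kernel that depends on its own samples so far and on the earlier messages. The common estimate $\theta(k)$ is a measurable function of the messages sent before sample $k+1$. Since messages can be relayed, the graph imposes no restriction. Private random seeds are also covered: given the messages, the seeds remain independent, so each agent may redraw its own from its conditional law before it speaks.

\begin{definition}[Differential Privacy]
Given $\epsilon_1,\dots,\epsilon_n\in(0,\infty)$, an algorithm is \emph{private} if, for every $i$, replacing $u_i$ by another signal in $\U$ changes the probability of every Borel set of infinite message sequences by a factor of at most $e^{\epsilon_i}$.
\end{definition}

A \emph{private curator} is defined in the same way, except that it reads the samples of all agents as they arrive and only $\theta$ is observed. Every private algorithm yields a private curator.

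\begin{definition}[Accuracy]
The error of an algorithm or curator is
\[
J=\sup_{u_1,\dots,u_n\in\U}\ \sup_{k\ge0}\ \E\big(\theta(k)-\bar u(k)\big)^2.
\]
It is \emph{unbiased} if $\E\theta(k)=\bar u(k)$ for all signals and times. We let $J_n^*(\epsilon)$ be the infimum of $J$ over all private algorithms, biased or not, with $\epsilon_i=\epsilon$ for all $i$.
\end{definition}

\begin{problem}[Private Dynamic Average Consensus]\label{prob}
Determine the classes for which $J_n^*(\epsilon)\to0$, and those for which $J_n^*(\epsilon)=O(1/n)$ as in the static case. For the latter, design an algorithm with the least possible error.
\end{problem}

Here any two signals in $\U$ are adjacent. Our lower bounds apply to any other adjacency relation, by taking for $\U$ a bounded set of pairwise adjacent signals.

\section{Obstructions to Differentially Private Tracking}

In this section we extract a model of the signal class from any accurate private algorithm.

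\subsection{Lower Bound on the Error}

Fix a private algorithm with $J<\infty$, a horizon $T$, and a set $\F=\{u^0,\dots,u^m\}\subseteq\U$ with $m\ge1$. Only times $k<T$ are considered. Let $\pr_p$ be the law of the messages when the signals are drawn independently from a distribution $p$ on $\F$. Let $\pr_p^{i,u}$ be the same law with the signal of agent $i$ set to $u$. The next result is a form of the standard rectangle property of protocols.

\begin{lemma}[Decoupling]\label{lem:dec}
The derivatives $\ell_{i,u}=d\pr_p^{i,u}/d\pr_p$ exist. For $u,v\in\F$,
\begin{enumerate}
\item $\ell_{i,u}\le e^{\epsilon_i}\ell_{i,v}$ and $\sum_up_u\ell_{i,u}=1$ almost surely;
\item $\E_p[(\ell_{i,u}-1)(\ell_{j,v}-1)]=0$ for $i\ne j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Privacy gives $\pr_p^{i,u}\le e^{\epsilon_i}\pr_p^{i,v}$, and $\pr_p=\sum_vp_v\pr_p^{i,v}$. This proves existence and (i). In each slot, dominate the kernels of the speaker by their average over $\F$. Grouping the resulting densities by speaker shows that the messages $x$ have density $\prod_iq_i(x|u_i)$ with respect to a fixed measure. Hence $\ell_{i,u}=q_i(x|u)/\sum_vp_vq_i(x|v)$. The law with $u_i=u$ and $u_j=v$ is at most $e^{\epsilon_i+\epsilon_j}\pr_p$, so it has derivative $\ell_{i,u}\ell_{j,v}$ with respect to $\pr_p$. This product and both its factors therefore have mean one, which gives (ii).
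\end{proof}

Define the matrices
\[
W(k,u)=u(k)-u^0(k),\qquad D_p^i(k,u)=\E_p\big[(\ell_{i,u}-\ell_{i,u^0})\theta(k)\big].
\]
For an unbiased algorithm, $D_p^i=W/n$ for all $i$ and $p$. For any algorithm, the standard deviation $\sigma_p(k)$ of $\theta(k)$ under $\pr_p$ satisfies
\begin{equation}\label{eq:sd}
\sigma_p(k)\le\sqrt J+\sqrt{\operatorname{var}_{u\sim p}u(k)/n},
\end{equation}
because $\theta=(\theta-\bar u)+\bar u$. Bias is handled by averaging over $p$.

\begin{lemma}[Mean Response]\label{lem:avg}
Let $p^*$ be a distribution on $\F$ and let $h\in(0,1)$. Some average $\bar D$ of the matrices $\sum_iD_p^i$, over distributions $p\ge(1-h)p^*$, satisfies $\|\bar D-W\|_{\max}\le2m\sqrt J/h$.
\end{lemma}
\begin{proof}
For $t\in[0,1]^m$, set
\[
p(t)=(1-h)p^*+h\delta_{u^0}+\frac hm\sum_{j=1}^mt_j(\delta_{u^j}-\delta_{u^0}).
\]
The polynomial $\E_{p(t)}\theta(k)$ has derivative $\frac hm\sum_iD^i_{p(t)}(k,u^j)$ in $t_j$. It stays within $\sqrt J$ of $\sum_up_u(t)u(k)$, whose derivative is $\frac hmW(k,u^j)$. Integrate the difference of the two derivatives over the cube.
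\end{proof}

\begin{proposition}[Lower Bound]\label{prop:lower}
Every unbiased private algorithm satisfies
\[
J\ge\frac{\gamma(\U)^2}{n^2}\sum_{i=1}^n\frac1{r(\epsilon_i)^2}.
\]
Moreover, $\liminf_{n\to\infty}nJ_n^*(\epsilon)\ge\gamma(\U)^2/r(\epsilon)^2$. Both statements include the case $\gamma(\U)=\infty$.
\end{proposition}
\begin{proof}
Write $r_i=r(\epsilon_i)$. By Lemma~\ref{lem:dec}(i), $\min_u\ell_{i,u}\le1$, so the numbers $\ell_{i,u}$, $u\in\F$, lie within $r_i$ of the midpoint $\bar\ell_i$ of their range. Let $\Hc_i\subseteq L^2(\pr_p)$ be the span of the functions $\ell_{i,u}-1$. These spaces are mutually orthogonal by Lemma~\ref{lem:dec}(ii). Let $s_{i,u}$ be the projection of $\ell_{i,u}-\bar\ell_i$ onto $\Hc_i$. Then $\|s_{i,u}\|\le r_i$ and $s_{i,u}-s_{i,u^0}=\ell_{i,u}-\ell_{i,u^0}$, so
\[
D_p^i(k,u)=\big\langle\theta(k)-\E_p\theta(k),\,s_{i,u}-s_{i,u^0}\big\rangle.
\]
The term with $s_{i,u^0}$ does not depend on $u$. Thus, for any weights $\beta_i$,
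\begin{equation}\label{eq:gD}
\gamma\Big(\sum_i\beta_iD_p^i\Big)\le\max_{k<T}\sigma_p(k)\,\Big(\sum_i\beta_i^2r_i^2\Big)^{1/2}.
\end{equation}
For an unbiased algorithm, take $p=\delta_{u^0}$ and $\beta_i=r_i^{-2}$. Then~\eqref{eq:sd} and~\eqref{eq:gD} give $\gamma(W)(\sum_ir_i^{-2})^{1/2}\le n\sqrt J$.

For the second claim, suppose $\Lambda=\liminf_nnJ_n^*(\epsilon)$ is finite, and choose algorithms with $n\to\infty$ and $nJ\to\Lambda$. Apply Lemma~\ref{lem:avg} with $p^*=\delta_{u^0}$. Convexity of $\gamma$, \eqref{eq:sd}, and~\eqref{eq:gD} with $\beta_i=1$ give
\[
\gamma(\bar D)\le r(\epsilon)\big(\sqrt{nJ}+\sqrt h\,\|W\|_{\max}\big).
\]
Since $J\to0$, we have $\bar D\to W$ for fixed $h$. Letting then $h\to0$ gives $\gamma(W)\le r(\epsilon)\sqrt\Lambda$. In both cases, take the supremum over $\F$ and $T$ and use Lemma~\ref{lem:compact}.
\end{proof}

In the unbiased case, the vectors $a_k$ of the extracted model are multiples of the algorithm's own errors. In this sense, its noise has to contain a model of the signals.

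\subsection{The Error Floor}

A class without a model may still be close to one. A map $\Phi$ from $\U$ to signals is \emph{causal} if $(\Phi u)(k)$ depends only on $u(0),\dots,u(k)$. Define
\[
\alpha(\U)=\inf\Big\{\sup_{u\in\U}\|\Phi u-u\|_\infty\ :\ \Phi\text{ causal},\ \gamma(\Phi\U)<\infty\Big\}.
\]
The next proof uses a common dominating law, as in the link between pure privacy and one-way communication~\cite{FX}.

\begin{proposition}[Error Floor]\label{prop:floor}
For every $n$ and all privacy levels, every private curator has $J\ge\alpha(\U)^2$.
\end{proposition}
\begin{proof}
Assume $J<\infty$. Let $P_u$ be the law of $\theta$ when all agents hold $u$, and fix $u^0\in\U$. Changing one agent at a time gives $P_u\le CP_{u^0}$ with $C=e^{\sum_i\epsilon_i}$. The map $(\Phi u)(k)=\E_{P_u}\theta(k)$ is causal, and $\|\Phi u-u\|_\infty\le\sqrt J$. In $L^2(P_{u^0})$,
\[
(\Phi u)(k)=u^0(k)+\big\langle\theta(k)-u^0(k),\,dP_u/dP_{u^0}\big\rangle,
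\]
so $\gamma(\Phi\U)\le C\sqrt J<\infty$.
\end{proof}

\subsection{Time-Invariant Classes}

The models obtained so far vary with time. We now remove this dependence.

\begin{lemma}[Lossless Realization]\label{lem:stat}
Let $\U$ be time-invariant. Let $\Phi$ be causal, with $\sup_u\|\Phi u-u\|_\infty\le\eta<\infty$, and let $\Phi\U$ have a model of gain $g$. Then there are a constant $\bar w$ and a positive measure $\nu$ with $\nu(\T)\le g^2$ such that each $u\in\overline\U$ is uniformly within $\eta$ of a real sequence
\begin{equation}\label{eq:spec}
\tilde u(k)=\bar w+\int e^{\im k\omega}f_u(\omega)\,d\nu(\omega),\qquad\|f_u\|_{L^2(\nu)}\le1.
\end{equation}
If $u$ and $v$ agree at all negative times, so do $\tilde u$ and $\tilde v$. In particular, if $\gamma(\U)<\infty$, then $\U$ has a lossless model of gain $\gamma(\U)$.
\end{lemma}
\begin{proof}
Let $\operatorname{LIM}_s$ be a Banach limit, that is, a positive, shift-invariant linear extension of the limit to bounded sequences. For $u\in\overline\U$, let $u^{[s]}\in\U$ be the signal $k\mapsto u(k-s)$. The offset $w$ of the given model is bounded, since $\Phi\U$ is. For $k,l\in\Z$, define
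\[
\tilde u(k)=\operatorname{LIM}_s(\Phi u^{[s]})(k+s),\quad\bar w=\operatorname{LIM}_sw(s),\quad R(k-l)=\operatorname{LIM}_s\langle a_{k+s},a_{l+s}\rangle.
\]
Then $|\tilde u(k)-u(k)|\le\eta$, and causality of $\Phi$ gives the claim about negative times. The sequence $R$ is well defined by shift invariance and is positive semidefinite. Hence $R=\hat\nu$ with $\nu(\T)\le g^2$. For finitely many complex numbers $\beta_k$, the Cauchy--Schwarz inequality gives
\[
\Big|\sum_k\beta_k(\tilde u(k)-\bar w)\Big|^2\le\sum_{k,l}\beta_k\overline{\beta_l}\,R(k-l)=\int\Big|\sum_k\beta_ke^{\im k\omega}\Big|^2d\nu.
\]
So $e^{\im k\omega}\mapsto\tilde u(k)-\bar w$ extends to a functional of norm at most one on $L^2(\nu)$, which proves~\eqref{eq:spec}. For the last claim, take $\Phi$ to be the identity and use Lemma~\ref{lem:compact}. View $L^2(\nu)$ as a real Hilbert space, let $a=1$, and let $A$ be multiplication by $e^{\im\omega}$.
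\end{proof}

The lemma yields two obstructions. An event that cannot be foreseen from the past must have no lasting effect, and persistent power must lie at frequencies known in advance.

\begin{proposition}[Impossibility Results]\label{prop:obs}
Let $\U$ be time-invariant.
\begin{enumerate}
\item If $u,v\in\overline\U$ agree at all negative times, then $\limsup_{k\to\infty}|u(k)-v(k)|\le2\alpha(\U)$.
\item For every $\alpha'>\alpha(\U)$ there is a finite set $\Omega\subset\T$ such that every $u\in\U$ is within $\alpha'$, in $\|\cdot\|_P$, of a trigonometric polynomial with frequencies in $\Omega$.
\end{enumerate}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:stat} with any $\eta>\alpha(\U)$. In (i), the transform of $(f_u-f_v)\nu$ vanishes at negative times. By the F.\ and M.\ Riesz theorem, $\tilde u(k)-\tilde v(k)\to0$, so the upper limit is at most $2\eta$.

For (ii), take $\eta<\alpha'$. Let $\Omega$ consist of $0$ and the atoms of $\nu$ with mass above $(\alpha'-\eta)^2$. The part of~\eqref{eq:spec} that comes from $\Omega$ is a trigonometric polynomial. By Wiener's theorem, the rest has squared power seminorm
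\[
\sum_{\omega\notin\Omega}|f_u(\omega)|^2\nu(\{\omega\})^2\le(\alpha'-\eta)^2.\qedhere
\]
\end{proof}

\section{Differentially Private Dynamic Average Consensus Algorithm}

Here we show that a model is also sufficient. Fix a model~\eqref{eq:model} of gain $g$. An agent does not know its state $z_u$, and may never learn it, so it works with innovations.

Apply the Gram--Schmidt procedure to $a_0,a_1,\dots$, obtaining $e_0,e_1,\dots$, where $e_k=0$ if $a_k$ lies in the span of its predecessors. Put $G_{kj}=\langle a_k,e_j\rangle$ and $v_i(k)=\langle e_k,z_{u_i}\rangle$. Then
\begin{equation}\label{eq:innov}
u_i(k)=w(k)+\sum_{j\le k}G_{kj}v_i(j),\qquad\sum_{k\ge0}v_i(k)^2\le1.
\end{equation}
Agent $i$ can compute $v_i(k)$ at time $k$. It is zero if $e_k=0$, and otherwise $G_{kk}>0$ and~\eqref{eq:innov} determines it. With $c_i=c(\epsilon_i)$, define
\[
\Psi_i(S,\rho)=1+(e^{\epsilon_i}-1)\,\pr\{S+\sqrt\rho\,\zeta>c_i\}.
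\]
Each agent starts from $S_i(-1)=0$ and $\rho_i(-1)=1$. At time $k$, it sets $\rho_i(k)=\rho_i(k-1)-v_i(k)^2$ and transmits a number $x_i(k)$ drawn from the density
\begin{equation}\label{eq:draw}
x\ \mapsto\ \varphi(x)\,\frac{\Psi_i\big(S_i(k-1)+v_i(k)x,\ \rho_i(k)\big)}{\Psi_i\big(S_i(k-1),\ \rho_i(k-1)\big)}.
\end{equation}
It then updates
\begin{equation}\label{eq:update}
S_i(k)=S_i(k-1)+v_i(k)x_i(k),\qquad y_i(k)=w(k)+\frac1{c_i}\sum_{j\le k}G_{kj}x_i(j).
\end{equation}
Finally, the agents compute $\theta(k)=\frac1n\sum_iy_i(k)$. They can do so with one step $y\mapsto(I-L/\lambda)y$ for each distinct nonzero eigenvalue $\lambda$ of the graph Laplacian $L$.

The function~\eqref{eq:draw} integrates to one because, for a standard normal $x$ independent of $\zeta$, the variable $v_i(k)x+\sqrt{\rho_i(k)}\,\zeta$ is normal with variance $\rho_i(k-1)$. It can be sampled by drawing standard normal variables and accepting each with probability $e^{-\epsilon_i}$ times the numerator of the fraction.

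\subsection{Accuracy and Differential Privacy}

\begin{proposition}[Privacy and Error Covariance]\label{prop:alg}
The algorithm~\eqref{eq:innov}--\eqref{eq:update} is private and unbiased. For all signals in $\U$,
\begin{equation}\label{eq:cov}
\operatorname{cov}\big(\theta(k),\theta(l)\big)=\frac{\langle a_k,a_l\rangle}{n^2}\sum_{i=1}^n\frac1{c(\epsilon_i)^2}.
\end{equation}
In particular, $J\le\frac{g^2}{n^2}\sum_ic(\epsilon_i)^{-2}$.
\end{proposition}
\begin{proof}
Fix an agent and drop its index. The densities~\eqref{eq:draw} telescope, so $(x(0),\dots,x(k))$ has density
\begin{equation}\label{eq:joint}
\frac{\Psi(S(k),\rho(k))}{\Psi(0,1)}\prod_{j\le k}\varphi(x(j)).
\end{equation}
Only the numerator depends on the signal, and it lies in $[1,e^\epsilon]$. This gives the privacy inequality for events involving finitely many times, and the monotone class theorem extends it to all Borel events. The sequences $x_i$ are independent across agents and determine all other messages. Hence the algorithm is private.

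For the moments, let $\mathbf v=(v(0),\dots,v(k),\sqrt{\rho(k)})$, which is a unit vector. Let $X\in\mathbb{R}^{k+2}$ have the standard normal law reweighted by
\[
\frac{1+(e^\epsilon-1)\mathbf 1\{Z>c\}}{1+(e^\epsilon-1)Q(c)},\qquad Z=\langle\mathbf v,X\rangle.
\]
Integrating out the last coordinate of $X$ gives~\eqref{eq:joint}. The component of $X$ orthogonal to $\mathbf v$ remains standard normal and independent of $Z$. Using $\int_c^\infty t^2\varphi(t)\,dt=Q(c)+c\varphi(c)$ and~\eqref{eq:c}, we get
\[
\E Z=\frac{(e^\epsilon-1)\varphi(c)}{1+(e^\epsilon-1)Q(c)}=c,\qquad\E Z^2=1+c\,\E Z=1+c^2.
\]
Thus $X$ has mean $c\mathbf v$ and identity covariance. The claims follow from~\eqref{eq:innov}, \eqref{eq:update} and the identity $\sum_jG_{kj}G_{lj}=\langle a_k,a_l\rangle$.
\end{proof}

\begin{remark}[Comparison with the Literature]
The law of $X$ is that of the Gaussian half-space randomizer of~\cite{AFT}, which takes the whole vector as input. It can be run causally because the law of its first $k+1$ coordinates depends on the future innovations only through the unused energy $\rho(k)$. If $\Hc$ has dimension $d$, at most $d$ of the numbers $x_i(k)$ enter the estimate. For constant signals $d=1$, and the algorithm is a one-shot perturbation, as in~\cite{NTC}.
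\end{remark}

\begin{remark}[Signals Outside the Class]
If a signal leaves the class and $\rho_i$ would become negative, the agent can set its innovations to zero from then on. The privacy proof is unchanged, so only accuracy relies on the model.
\end{remark}

We can now answer Problem~\ref{prob}.

\begin{theorem}[Internal Model Principle]\label{thm:main}
Let $\U$ be a uniformly bounded class and let $\epsilon>0$.
\begin{enumerate}
\item $\lim_{n\to\infty}J_n^*(\epsilon)=\alpha(\U)^2$. The limit is the same for private curators.
\item The error satisfies
\[
\frac{\gamma(\U)^2}{r(\epsilon)^2}\le\liminf_{n\to\infty}nJ_n^*(\epsilon)\le\limsup_{n\to\infty}nJ_n^*(\epsilon)\le\frac{\gamma(\U)^2}{c(\epsilon)^2}.
\]
\item If $\U$ is time-invariant, the following are equivalent:
\begin{itemize}
\item[(a)] $J_n^*(\epsilon)=O(1/n)$;
\item[(b)] for some, or equivalently every, $n$ there is an unbiased private algorithm with $J<\infty$;
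\item[(c)] the signals in $\U$ are free responses of one lossless system~\eqref{eq:lossless}.
\end{itemize}
In that case, $\gamma(\U)$ is the least $\|a\|$ among such systems.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:floor} gives the lower bound in (i). For the upper bound, let $\eta>\alpha(\U)$ and choose a causal $\Phi$ with error at most $\eta$ and $\gamma(\Phi\U)<\infty$. Running the algorithm on the signals $\Phi u_i$ is private and gives $J\le\eta^2+\gamma(\Phi\U)^2/(nc(\epsilon)^2)$. Part (ii) follows from Propositions~\ref{prop:lower} and~\ref{prop:alg}. The same two results show that (a) and (b) are each equivalent to $\gamma(\U)<\infty$, and Lemma~\ref{lem:stat} completes (iii).
\end{proof}

\subsection{Optimal Noise Selection}

With a lossless model, \eqref{eq:cov} shows that the tracking error is wide-sense stationary, with spectrum proportional to the spectral measure of the model. For a model of least gain, this design is optimal within the factor $r^2/c^2$. We now show that it is exactly optimal for a large family of classes. Consequently, the upper bound in Theorem~\ref{thm:main}(ii) cannot be improved for any $\epsilon$.

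\begin{theorem}[Exact Optimum]\label{thm:exact}
Let $\U$ consist of all responses of a lossless system~\eqref{eq:lossless} whose spectral measure has no atoms. For every $n$ and all privacy levels, the least error of an unbiased private algorithm is
\[
\frac{\|a\|^2}{n^2}\sum_{i=1}^n\frac1{c(\epsilon_i)^2},
\]
and~\eqref{eq:innov}--\eqref{eq:update} attains it. Moreover, $\lim_{n\to\infty}nJ_n^*(\epsilon)=\|a\|^2/c(\epsilon)^2$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:alg}, only the lower bounds need proof. We may assume $w=0$ and $a\ne0$. Let $\xi$ be standard normal in $\mathbb{R}^T$. We first claim that a measurable function $f$ with values in $[b,e^\epsilon b]$, where $b\ge0$, satisfies
\begin{equation}\label{eq:tilt}
\|\E[\xi f(\xi)]\|\le c(\epsilon)\,\E f(\xi).
\end{equation}
Indeed, for every unit vector $d$, equation~\eqref{eq:c} gives
\[
\E\big[(\langle d,\xi\rangle-c)f(\xi)\big]\le b\big(-c+(e^\epsilon-1)\E(\zeta-c)_+\big)=0.
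\]

Use the notation of Section~4.1. Let $u_\xi\in\F$ be the first maximizer of $\sum_{k<T}\xi_ku(k)$, let $\Gamma_\F$ be the expected maximum, and let $p^*$ be the law of $u_\xi$. The linear functional
\[
\mathcal L(D)=\E_\xi\sum_{k<T}\xi_kD(k,u_\xi)
\]
satisfies $\mathcal L(W)=\Gamma_\F$. For $h\in[0,1)$ and $p\ge(1-h)p^*$, define the following vector functions of the messages:
\[
b_i=\E_\xi[\xi\,\ell_{i,u_\xi}]=\E_\xi[\xi\,(\ell_{i,u_\xi}-1)].
\]
They have mean zero, and $\E_p\langle b_i,b_j\rangle=0$ for $i\ne j$ by Lemma~\ref{lem:dec}(ii). By~\eqref{eq:tilt} and Lemma~\ref{lem:dec}(i),
\[
\|b_i\|\le c_i\sum_up^*_u\ell_{i,u}\le\frac{c_i}{1-h}.
\]
Also, $\mathcal L(D_p^i)=\E_p\langle\theta-\E_p\theta,b_i\rangle$, where $\theta$ is restricted to $k<T$. Put $\lambda_T=\sup_{u\in\U}\sum_{k<T}u(k)^2$. The Cauchy--Schwarz inequality and~\eqref{eq:sd} give
\begin{equation}\label{eq:width}
\mathcal L\Big(\sum_i\beta_iD_p^i\Big)\le\frac{\sqrt{TJ}+\sqrt{\lambda_T/n}}{1-h}\,\Big(\sum_i\beta_i^2c_i^2\Big)^{1/2}.
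\end{equation}
For an unbiased algorithm, take $h=0$, $p=p^*$ and $\beta_i=c_i^{-2}$ to obtain
\begin{equation}\label{eq:w1}
\frac{\Gamma_\F}{n}\Big(\sum_ic_i^{-2}\Big)^{1/2}\le\sqrt{TJ}+\sqrt{\lambda_T/n}.
\end{equation}
For general algorithms with $nJ\to\Lambda=\liminf_nnJ_n^*(\epsilon)$, take $\beta_i=1$ and average~\eqref{eq:width} as in Lemma~\ref{lem:avg}. Letting $n\to\infty$ and then $h\to0$ gives
\begin{equation}\label{eq:w2}
\Gamma_\F/c(\epsilon)\le\sqrt{T\Lambda}+\sqrt{\lambda_T}.
\end{equation}

Let $R_T=[\hat\nu(k-l)]_{k,l<T}$. The restriction of $\U$ to $k<T$ is the image of the unit ball under $R_T^{1/2}$. Hence $\lambda_T$ is the largest eigenvalue of $R_T$, and $\sup_\F\Gamma_\F=\E(\xi^\top R_T\xi)^{1/2}$. Since $\nu$ has no atoms, Wiener's theorem gives $\operatorname{tr}R_T^2=o(T^2)$. It follows that $\lambda_T=o(T)$. It also follows that $\xi^\top R_T\xi/T$, which has mean $\|a\|^2$ and variance $2\operatorname{tr}R_T^2/T^2$, tends to $\|a\|^2$ in mean square. Thus $\sup_\F\Gamma_\F/\sqrt T\to\|a\|$. Take the supremum over $\F$ in~\eqref{eq:w1} and~\eqref{eq:w2}, divide by $\sqrt T$, and let $T\to\infty$.
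\end{proof}

The theorem applies to the class of all responses of a stable filter to two-sided inputs of energy at most one. In that case, $\|a\|$ is the $H_2$ norm of the filter.

\subsection{Long-Run Error and One-Shot Perturbation}

The error $J$ counts every instant. One may ask whether much more is possible under the weaker criterion
\[
\bar J=\sup_{u_1,\dots,u_n\in\U}\E\|\theta-\bar u\|_P^2,
\]
which ignores all transients. Suppose the signals take values in a fixed finite set. Following the terminology of~\cite{LTY}, call $\U$ \emph{mean equicontinuous} if, for every $\eta>0$, there is $T$ such that $\|u-v\|_P\le\eta$ whenever $u,v\in\U$ share their first $T$ samples.

\begin{proposition}[Long-Run Tracking]\label{prop:mean}
Let $\U$ have values in a finite set and be closed under pointwise limits. If $\U$ is mean equicontinuous, then for every $\epsilon>0$ there are private algorithms, in which each agent perturbs its data only once, with $\bar J\to0$ as $n\to\infty$. Otherwise, $\bar J$ is bounded away from zero over all $n$, all privacy levels and all private curators.
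\end{proposition}
\begin{proof}
In the first case, fix $\eta$ and the corresponding $T$, and choose one representative signal for each of the finitely many prefixes of length $T$. Each agent adds independent Laplace noise of scale $2/\epsilon$ to the entries of the indicator vector of its prefix. The agents average these vectors and, from then on, output the corresponding combination of representatives. The averaged noise has second moment $O(1/n)$, so $\limsup_n\bar J\le\eta^2$. Now let $\eta\to0$ sufficiently slowly.

In the second case, there are $\eta>0$ and pairs of signals with ever longer common prefixes whose power distance exceeds $\eta$. By compactness and the triangle inequality, there are signals $u_l\to u$ pointwise in $\U$ with $\|u_l-u\|_P>\eta/2$. Let $P_u$ and $C$ be as in the proof of Proposition~\ref{prop:floor}, and let $B=\{\|\theta-u\|_P<\eta/4\}$. Given $\kappa>0$, choose an event $B'$ involving finitely many times with $P_u(B\triangle B')\le\kappa$. Privacy gives $P_{u_l}(B\triangle B')\le C\kappa$, and causality gives $P_{u_l}(B')=P_u(B')$ for large $l$. Hence $P_{u_l}(B)\to P_u(B)$. By Markov's inequality, $P_{u_l}(B)\le16\bar J/\eta^2$ and $P_u(B)\ge1-16\bar J/\eta^2$. Therefore $\bar J\ge\eta^2/32$.
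\end{proof}

\section{Examples}

\emph{A known waveform with secret timing and sign.} Let $\overline\U$ consist of the shifts of $\pm\phi$, for a bounded real sequence $\phi\ne0$. Then $\gamma(\U)=\|\mu\|$ if $\phi=\hat\mu$ for a finite measure $\mu$, and $\gamma(\U)=\infty$ otherwise, in agreement with~\cite{Ben}. Indeed, subtracting the representations~\eqref{eq:spec} of $\phi$ and $-\phi$ gives $\mu=f\nu$ with $\|f\|_{L^2(\nu)}\le1$, so $\|\mu\|^2\le\nu(\T)$. The choice $\nu=\|\mu\|\,|\mu|$ attains equality. Thus the power spectrum of the noise follows the amplitude spectrum of the waveform. The work~\cite{LP} finds this rule within a linear architecture. By Theorem~\ref{thm:main}(ii), no algorithm improves on our implementation of it by more than the factor $r^2/c^2$ as $n\to\infty$.

\emph{A secret frequency.} Sinusoids $\cos(\omega k+\psi)$ with known $\omega$ and secret $\psi$ have a two-dimensional lossless model. Now let $\omega$ be secret and range over an interval of positive length. For any finite set $\Omega$, some signal is asymptotically orthogonal to all frequencies in $\Omega$. Propositions~\ref{prop:floor} and~\ref{prop:obs}(ii) then give $J\ge1/2$ for every network size and every finite budget. This holds even though two numbers describe each signal forever.

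\emph{Exponential back-off.} Let $\phi$ be the indicator of $\{1,3,9,\dots\}$, and let $\overline\U$ consist of zero and the shifts of $\phi$. Proposition~\ref{prop:obs}(i) gives $J\ge1/4$, so no private curator improves on the constant estimate $1/2$.

The obstruction here is causality alone, as Drury's construction~\cite{Dru} shows. For $0<b\le1/2$, the Riesz product $\mu_\psi=\prod_{j\ge0}(1+2b\cos(3^j\omega-\psi))$ is a probability measure. Its transform at $k=\sum_jd_j3^j$, with $d_j\in\{-1,0,1\}$, is $b^{\sum|d_j|}e^{\im\psi\sum d_j}$. Hence $\mu=\frac1{2\pi b}\int e^{-\im\psi}\mu_\psi\,d\psi$ has a real transform, with $\|\mu\|\le1/b$ and $\|\hat\mu-\phi\|_\infty\le b^2$. Agents that knew their onset times in advance could run the algorithm on shifts of $\hat\mu$. They would obtain $J\le b^4+1/(nb^2c(\epsilon)^2)$, which tends to zero for $b=n^{-1/6}$.

\emph{Finite-state generators.} Let $\U_T$ denote the class $\U$ with all signals set to zero from time $T$ on. For $\epsilon\le1$, Propositions~\ref{prop:lower} and~\ref{prop:alg} show that the best unbiased error over this horizon has order $\gamma(\U_T)^2/(n\epsilon^2)$.

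\begin{proposition}[Trichotomy]
Let $\overline\U\neq\emptyset$ be the set of label sequences of the two-sided walks in a finite directed graph with integer edge labels. Then $\gamma(\U_T)$ is $O(1)$, $\Theta(\log T)$ or $\Theta(\sqrt T)$. In the first case, the signals have a common period apart from boundedly many samples each, and $J_n^*(\epsilon)=O(1/n)$. In the other two cases, $J_n^*(\epsilon)\ge1/4$ for all $n$ and $\epsilon$.
\end{proposition}
\begin{proof}
Every bounded class has $\gamma(\U_T)=O(\sqrt T)$, by taking the $a_k$ orthogonal. Suppose two closed walks of equal length from one vertex carry different labels. Their concatenations realize every two-valued pattern along an arithmetic progression. A model of gain $g$ for $\{-1,1\}^d$ satisfies $d=\E\langle\sum_ku(k)a_k,z_u\rangle\le g\sqrt d$ for uniform $u$. Hence $\gamma(\U_T)=\Theta(\sqrt T)$. Two of the concatenations share a past and differ infinitely often, so Propositions~\ref{prop:floor} and~\ref{prop:obs}(i) give $J\ge1/4$.

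Otherwise, all closed walks from a given vertex produce the same labels when repeated forever. Let $N$ be the number of vertices and $\tau=N!$. Take a walk with labels $u$. At all but at most $N$ times $k$, its edge lies on a simple cycle. Following that cycle forever in both directions gives a $\tau$-periodic sequence $\pi_k$ with $\pi_k(k)=u(k)$. If $\pi_k$ and $\pi_{k+1}$ are both defined, the two cycles visit the same vertex at the same time, so $\pi_k=\pi_{k+1}$. Thus $u$ has $O(N)$ jumps along each residue class modulo $\tau$. Factoring the triangular matrix on each residue class gives $\gamma(\U_T)=O(\log T)$.

If $\pi_k$ is independent of $k$ for every walk, then each signal is $\tau$-periodic apart from at most $N$ samples. The periodic parts have a finite-dimensional model and the remainders have bounded energy, so $\gamma(\U)<\infty$.

If instead $\pi_k\ne\pi_l$ for some walk and some $k<l$, follow the first cycle until time $k$, the walk until time $l$, and the second cycle afterwards. The resulting signal shares a past with $\pi_k$ and differs from it infinitely often, so again $J\ge1/4$. Sample this signal along a progression on which $\pi_k\ne\pi_l$, whose spacing is a multiple of $\tau$ and which skips the interval $[k,l]$. The samples form a step, and their shifts form a triangular matrix of size proportional to $T$. Hence $\gamma(\U_T)=\Theta(\log T)$.
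\end{proof}

\section{Conclusions}

We have characterized the bounded signal classes whose average can be tracked forever under pure differential privacy of entire signals. For time-invariant classes, the $1/n$ error of static consensus is attainable exactly when one lossless linear system generates the signals. The least gain of that system takes the place of the adjacency bound of the static problem. Our causal algorithm is within a factor $r^2/c^2$ of the best unbiased algorithm, and it is exactly optimal for the full response class of a lossless system without spectral lines. Several questions remain open. They include the exact constant in the presence of spectral lines, the rates for classes with $\alpha(\U)=0$ and $\gamma(\U)=\infty$, the extension to approximate privacy, and the effect of allowing only one communication round per sample.

\begin{thebibliography}{99}\small

\bibitem{AFT} H.~Asi, V.~Feldman, and K.~Talwar. Optimal algorithms for mean estimation under local differential privacy. In \emph{ICML}, 2022.

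\bibitem{BFL} H.~Bai, R.~A. Freeman, and K.~M. Lynch. Robust dynamic average consensus of time-varying inputs. In \emph{IEEE Conf.\ on Decision and Control}, 2010.

\bibitem{Ben} G.~Bennett. Schur multipliers. \emph{Duke Mathematical Journal}, 44, 1977.

\bibitem{Bho} A.~Bhowmick, J.~Duchi, J.~Freudiger, G.~Kapoor, and R.~Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984, 2018.

\bibitem{Dru} S.~W. Drury. Sur les ensembles de Sidon. \emph{C.~R. Acad.\ Sci.\ Paris}, 271, 1970.

\bibitem{DJW} J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright. Minimax optimal procedures for locally private estimation. \emph{Journal of the American Statistical Association}, 113, 2018.

\bibitem{DR} J.~Duchi and R.~Rogers. Lower bounds for locally private estimation via communication complexity. In \emph{COLT}, 2019.

\bibitem{DNPR} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

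\bibitem{ENU} A.~Edmonds, A.~Nikolov, and J.~Ullman. The power of factorization mechanisms in local and central differential privacy. In \emph{STOC}, 2020.

\bibitem{FX} V.~Feldman and D.~Xiao. Sample complexity bounds on differentially private learning via communication complexity. \emph{SIAM Journal on Computing}, 44, 2015.

\bibitem{FW} B.~A. Francis and W.~M. Wonham. The internal model principle of control theory. \emph{Automatica}, 12, 1976.

\bibitem{HMD} Z.~Huang, S.~Mitra, and G.~Dullerud. Differentially private iterative synchronous consensus. In \emph{ACM Workshop on Privacy in the Electronic Society}, 2012.

\bibitem{JMNR} M.~Joseph, J.~Mao, S.~Neel, and A.~Roth. The role of interactivity in local differential privacy. In \emph{FOCS}, 2019.

\bibitem{Katz} Y.~Katznelson. \emph{An Introduction to Harmonic Analysis}. Cambridge University Press, 3rd edition, 2004.

\bibitem{Kia} S.~S. Kia, B.~Van Scoy, J.~Cort\'es, R.~A. Freeman, K.~M. Lynch, and S.~Mart\'inez. Tutorial on dynamic average consensus: the problem, its applications, and the algorithms. \emph{IEEE Control Systems Magazine}, 39, 2019.

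\bibitem{LP} J.~Le Ny and G.~J. Pappas. Differentially private filtering. \emph{IEEE Transactions on Automatic Control}, 59, 2014.

\bibitem{LTY} J.~Li, S.~Tu, and X.~Ye. Mean equicontinuity and mean sensitivity. \emph{Ergodic Theory and Dynamical Systems}, 35, 2015.

\bibitem{LS} N.~Linial and A.~Shraibman. Lower bounds in communication complexity based on factorization norms. \emph{Random Structures \& Algorithms}, 34, 2009.

\bibitem{ML} M.~Maithripala and Z.~Lin. Privacy-preserving dynamic average consensus by masking reference signals. arXiv:2602.05803, 2026.

\bibitem{Mat} R.~Mathias. The Hadamard operator norm of a circulant and applications. \emph{SIAM Journal on Matrix Analysis and Applications}, 14, 1993.

\bibitem{NT} A.~Nikolov and H.~Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. In \emph{ITCS}, 2024.

\bibitem{NTC} E.~Nozari, P.~Tallapragada, and J.~Cort\'es. Differentially private average consensus: obstructions, trade-offs, and optimal algorithm design. \emph{Automatica}, 81, 2017. arXiv:1512.09039.

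\bibitem{OWW} O.~Ohrimenko, A.~Wirth, and H.~Wu. Randomize the future: asymptotically optimal locally private frequency estimation protocol for longitudinal data. In \emph{PODS}, 2022.

\bibitem{Wang} Y.~Wang. A robust dynamic average consensus algorithm that ensures both differential privacy and accurate convergence. In \emph{IEEE Conf.\ on Decision and Control}, 2023.

\end{thebibliography}

\end{document}
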